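# A logarithmic smoothness threshold for efficient causal estimation of the expected number of recurrent events on multiple time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every event in a recurrent event process starts a new time scale. We study the intervention-specific expected number of events when the event and death intensities are bounded mixtures of products of functions of all these time scales. Apart from a jump, each function need only have modulus of continuity $\{\log(e/h)\}^{-\gamma}$. Treatment and censoring are arbitrary, subject to strong positivity and a bounded censoring intensity, and the covariate density is bounded. We show that the minimax rate is $n^{-\min(1/2,\,2\gamma)}$, up to a logarithmic factor at $\gamma=1/4$. For $\gamma>1/4$, under lower bounds on the covariate density and the event intensity, we construct an estimator that is asymptotically linear with the nonparametric efficient influence curve. This holds although the intensities cannot be estimated uniformly at any polynomial rate. The threshold is caused by resonance between time scales. The estimator uses the constants of the model and is not computationally practical.

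## 1 Introduction

Rytgaard and van der Laan (2024) consider the expected number of recurrent events under an intervention on treatment, when censoring may depend on the event history. Their route to efficient inference has two ingredients. The history enters the intensities through a summary chosen in advance, and all nuisance parameters have bounded sectional variation, so that the highly adaptive lasso estimates them faster than $n^{-1/4}$ (see also Rytgaard et al., 2022; Munch et al., 2024). We ask how much regularity in the dependence on the history efficient inference actually requires.

That dependence is usually expressed through time scales: time since entry, time since the last event, and times since earlier events. With one time scale, the Nelson–Aalen estimator needs no smoothness. With two, the basic model is a product $\alpha(t)\beta(t-T_{\rm last})$, as in modulated renewal and two-way proportional hazards models (Cox, 1972; Kass and Ventura, 2001; Efron, 2002). Nonparametric theory for multiplicative hazards relies on smoothing and on Hölder or differentiability conditions (Linton et al., 2003; Chan and Loh, 2007). For the additive counterpart, Hiabu et al. (2021) avoid smoothing altogether.

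We show that products of time scales require some continuity, but only of logarithmic order, and that the critical order is $1/4$ however many time scales are involved. Two facts explain this. First, each subject moves along all of its time scales, and as a result a factor with total variation $M$ costs only $\sqrt{\log M}$ in the estimation error. Second, a fast oscillation in one factor averages out unless another factor oscillates at a matching frequency. Such a resonance turns the phase of a past event time into a confounder, which $n$ subjects cannot detect when the frequency is exponential in $n$.

Known thresholds for doubly robust functionals are instead of Hölder type and grow with the dimension (Robins et al., 2009). Inference under weak conditions on one nuisance parameter has been studied for point treatments by Hirshberg and Wager (2021) and Bonvini et al. (2024). We use their principle that a small class of outcome regressions can compensate for a rough weighting mechanism. The main work here is to show that the g-computation formula maps a very large class of intensities to a small class of regressions. To our knowledge, neither this nor the logarithmic threshold has been established before.

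Sections 2 and 3 define the model and the target, and Section 4 states the main theorem. Section 5 constructs the estimator, and Section 6 analyzes the g-computation formula. Section 7 proves the lower bound, and Section 8 discusses limitations.

## 2 Setting and notation

We observe $n$ independent subjects $O_1,\dots,O_n$ with law $P$ on the time interval $[0,1]$. Covariates $L\in\mathbb R^p$ have density $\mu$ with respect to a known probability measure $\nu_L$. Treatment $A$ is binary, with $\pi(L)=P(A=1\mid L)$. The counting processes $N^y,N^d,N^c$ record recurrent events, death and censoring, and have no common jumps. Let $R_t$ indicate being alive and uncensored just before $t$.

A *history* is a point $x=(l,t,s_1,\dots,s_k)$ listing the covariates, the current time and the earlier event times $s_1<\dots<s_k$. We put $s_0=0$ and write $X_t$ for a subject's history just before $t$. Among the treated, $N^y,N^d,N^c$ have intensities $R_t\lambda^y(X_t)$, $R_t\lambda^d(X_t)$, $R_t\lambda^c(X_t)$. Follow-up of the untreated is unrestricted.

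Fix $\kappa\ge4$ and $\gamma\ge0$. Positive constants $c,C$ depend only on $(\kappa,\gamma,p)$.

**Assumption 1.** The functions $\mu,1/\pi,\lambda^y,\lambda^d,\lambda^c$ are measurable and bounded by $\kappa$.

Let $\mathcal F_\gamma$ consist of the functions $f=b\,1_{[a,1]}$ with $0\le a\le1$, where $b$ is measurable on $[0,1]$ and
$$|b|\le1,\qquad |b(u)-b(u')|\le\kappa\{\log(e/|u-u'|)\}^{-\gamma}.$$

**Assumption 2.** For every $k\ge0$, on histories with $k$ events, each of $\lambda^y$ and $\lambda^d$ is a mixture, with respect to a signed measure of total variation at most $\kappa$, of functions
$$1\{(l,s_1,\dots,s_k)\ge z\}\prod_{j=0}^k f_j(t-s_j),\qquad z\in[-\infty,\infty)^{p+k},\quad f_j\in\mathcal F_\gamma. \tag{1}$$

Denote the resulting model by $\mathcal M_\gamma$. It involves no summary of the history and no bound on the number of events.

With $b\equiv1$, the functions (1) are indicator basis functions of the highly adaptive lasso. For large enough $\kappa$, the model therefore contains intensities $e^f$ where $f$ has sectional variation norm bounded uniformly in $k$, as a function of covariates, time, past event times and times since past events. It also contains products of finitely many Hölder functions of the time scales, with any positive exponents. For $\gamma=0$, $b$ is any measurable function bounded by one.

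## 3 Target parameter

Let $P^*$ be the g-computation law obtained by setting $\pi=1$ and $\lambda^c=0$. The target is
$$\Psi(P)=E_{P^*}[N^y(1)].$$
Its causal interpretation requires the exchangeability and coarsening at random conditions of Rytgaard and van der Laan (2024).

Let $V(x)\in[0,\kappa]$ be the expected number of further events under $P^*$ for a living subject with history $x$. Then $\Psi(P)=E[V(X_0)]$. Write $V^+(l,t,s)=V(l,t,s,t)$ for the value just after an event at $t$. The clever covariates are $h^y=1+V^+-V$ and $h^d=-V$, and $V$ solves the backward equation
$$V(l,t,s)=\int_t^1(\lambda^yh^y+\lambda^dh^d)(l,v,s)\,dv. \tag{2}$$
Let $\mathcal V$ be the class of functions $V$ arising from $\mathcal M_\gamma$.

## 4 Nonparametric efficient estimation

### 4.1 Efficient influence curve

Let $\Theta$ be the set of measurable functions of histories with values in $[1,\kappa]$ when $t=0$ and in $[0,\kappa]$ when $t>0$. The true treatment and censoring mechanisms form one element $\theta_P\in\Theta$, equal to $1/\pi$ at $t=0$ and to $\lambda^c$ afterwards. For $\theta\in\Theta$ and a bounded function $U$, define
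$$w_t^\theta=A\,\theta(X_0)\exp\Big\{\int_0^t\theta(X_v)\,dv\Big\},$$
$$\ell_\theta(U)=(1-w^\theta_0)U(X_0)+\int_0^1w^\theta_tU(X_t)\{dN^c_t-R_t\theta(X_t)\,dt\},$$
$$Y(\theta,U)=\int_0^1w_t^\theta\,dN^y_t+\ell_\theta(U).$$
Apply the product rule and (2) to $w_t^\theta V(X_{t+})R_{t+}$, which vanishes at $t=1$. This gives
$$Y(\theta,V)=V(X_0)+\sum_{a\in\{y,d\}}\int_0^1w^\theta_th^a(X_t)\{dN^a_t-R_t\lambda^a(X_t)\,dt\}. \tag{3}$$
Hence, for every $\theta\in\Theta$, $Y(\theta,V)$ has mean $\Psi(P)$ and variance at most $C$. The function
$$\phi^*(P)=Y(\theta_P,V)-\Psi(P)$$
is the nonparametric efficient influence curve of Rytgaard and van der Laan (2024).

### 4.2 Main result

**Theorem 1.** Let $r_n=n^{-\min(1/2,\,2\gamma)}$.

**(a)** If $\gamma\ne1/4$, then for all large $n$,
$$c\,r_n\le\inf_{\hat\psi}\sup_{P\in\mathcal M_\gamma}E_P|\hat\psi-\Psi(P)|\le C\,r_n.$$
For $\gamma=1/4$ the same holds with upper bound $Cn^{-1/2}\log n$.

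**(b)** If $\gamma>1/4$, there is an estimator, depending on $(\kappa,\gamma,\nu_L)$, such that
$$\hat\psi_n-\Psi(P)=\frac1n\sum_{i=1}^n\phi^*(P)(O_i)+o_P(n^{-1/2})$$
at every $P\in\mathcal M_\gamma$ for which $\mu\ge1/\kappa$ and $\lambda^y\ge\kappa^{-k-1}$ on histories with $k$ events. The variance of $\phi^*(P)$ can be estimated consistently at these $P$.

In particular, no estimator is uniformly consistent when $\gamma=0$, whereas any positive Hölder exponent gives the parametric rate.

*Remark 1.* Part (b) is out of reach of arguments that need polynomial rates for the intensities. The model contains all intensities $\lambda^y(t)$ equal to one plus $n^2$ disjoint triangular bumps of width $n^{-2}$ and heights $\pm c(\log n)^{-\gamma}$. By Assouad's lemma, the minimax $L^2$ error for $\lambda^y$ is at least of order $(\log n)^{-\gamma}$.

*Remark 2.* Suppose $P$ satisfies the assumptions with a constant smaller than $\kappa$. Then either intensity can be multiplied by $1+\epsilon g$ within the model, where $g$ is an orthant indicator in $(l,t,s)$ on histories with a given $k$. These indicators span a dense set, so $\phi^*(P)$ is also the canonical gradient in $\mathcal M_\gamma$.

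## 5 Estimation procedure

Define a known distribution $\nu$ on histories as follows. Draw $l$ from $\nu_L$. With probability $1/2$, put $t=0$. Otherwise draw $t$ uniformly, and let $s$ be the points before $t$ of a Poisson process of rate $\kappa$.

*Stratum $k$* is the set of histories with $t>0$ and $k$ events. On it, $\nu$ has density $\frac12\kappa^ke^{-\kappa t}$ in $(t,s)$ and mass at most $\kappa^k/k!$. We treat $\{t=0\}$ as an additional stratum with $k=0$. Norms of functions of histories refer to $\nu$. We also write
$$\nu_P(U)=E\Big[AU(X_0)+A\int_0^1R_tU(X_t)\,dt\Big],\qquad\|U\|_P^2=\nu_P(U^2).$$
The likelihood formula for counting processes gives $\nu_P\le C\nu$.

Let $\xi_i$ be independent draws from $\nu$, and let $\sigma_i$ be independent random signs. For a finite class $\mathcal U$, put
$$\mathcal R_n(\mathcal U)=E\max_{U\in\mathcal U}\Big|\sum_{i\le n}\sigma_iU(\xi_i)\Big|.$$
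For an infinite class, take the supremum over finite subclasses. Our measure of complexity is
$$\mathfrak c_n(\mathcal G)=\inf_{\mathcal U}\Big\{\frac{\mathcal R_n(\mathcal U)}n+\sup_{G\in\mathcal G}\min_{U\in\mathcal U}\|G-U\|_1\Big\}, \tag{4}$$
where $\mathcal U$ ranges over finite classes of bounded functions.

The procedure takes initial functions $\tilde\theta\in\Theta$ and $\tilde V$, and a class $\mathcal G$. Choose $\mathcal U=-\mathcal U$ attaining (4) within $1/n$, and a large constant $B$. Starting from $S_0=0$, process the subjects in order:

1. Let $\bar U_i$ be the expectation, over $(\sigma,\xi)$, of a maximizer over $U\in\mathcal U$ of $S_{i-1}(U)+B\sum_{j\le n-i}\sigma_jU(\xi_j)$.
2. Let $\theta_i$ be $\tilde\theta+\sqrt n\,\bar U_i$, clipped pointwise to the range allowed in $\Theta$.
3. Let $\ell_i$ be $\ell_{\theta_i}$ evaluated on $O_i$, and put $S_i=S_{i-1}+\ell_i$.

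The estimator is $\hat\psi=n^{-1}\sum_iY(\theta_i,\tilde V)(O_i)$.

This is an online one-step estimator (van der Laan and Lendle, 2014). Its weights combine the reduction of approachability to regret (Abernethy et al., 2011) with random playout (Rakhlin et al., 2012; Block et al., 2022).

**Proposition 2.** Suppose Assumption 1 holds, $\tilde\theta$ and $\tilde V$ are fixed, and $\tilde V-V\in\mathcal G$. Put $D_n=\mathfrak c_n(\mathcal G)+n^{-1}+n^{-1/2}\|\tilde\theta-\theta_P\|_P^2$. Then
$$E\Big|\hat\psi-\frac1n\sum_iY(\theta_i,V)(O_i)\Big|\le CD_n,\qquad\frac1n\sum_iE\|\theta_i-\theta_P\|_P^2\le C\sqrt n\,D_n.$$

*Proof.* Let $E_i$ denote expectation given the first $i-1$ subjects. The functional $\ell_i$ is a signed measure on histories. For large $B$, its total variation is at most $B$, and $E_i|\ell_i|\le(B/2)\nu$ as measures.

Define the convex functions $\Phi_j(S)=E\max_U\{S(U)+B\sum_{m\le j}\sigma_mU(\xi_m)\}$. Fix $i$, write $\Phi=\Phi_{n-i}$ and $S=S_{i-1}$, and put
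$$G(\ell)=\tfrac12\{\Phi(S+\ell)+\Phi(S-\ell)\}-\Phi(S).$$
The function $G$ is convex, even and nonnegative, and $G(0)=0$. By step 1, $\Phi(S-\ell)\ge\Phi(S)-\ell(\bar U_i)$, so
$$\Phi(S+\ell_i)\le\Phi(S)+\ell_i(\bar U_i)+2G(\ell_i).$$
Let $\delta_x$ be the point mass at $x$. Jensen's inequality gives $G(\ell_i)\le B^{-1}\int G(B\delta_x)\,|\ell_i|(dx)$. Therefore
$$2E_iG(\ell_i)\le\int G(B\delta_x)\,\nu(dx)=\Phi_{n-i+1}(S)-\Phi(S).$$
Telescoping yields
$$E\max_US_n(U)\le B\,\mathcal R_n(\mathcal U)+\sum_iE\ell_i(\bar U_i). \tag{5}$$

Compensating $A$ and $N^c$ shows that $E_i\ell_i(U)=\nu_P\{\omega_iU(\theta_P-\theta_i)\}$. Here $\omega_i$ equals one at $t=0$ and equals the weight $w_t^{\theta_i}$ of a treated subject afterwards, so $1\le\omega_i\le\kappa e^\kappa$. Since clipping is a projection, pointwise
$$\sqrt n\,\bar U_i(\theta_P-\theta_i)\le(\theta_i-\tilde\theta)(\theta_P-\theta_i)\le\tfrac12(\tilde\theta-\theta_P)^2-\tfrac12(\theta_i-\theta_P)^2.$$
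Insert this in (5) and use the symmetry of $\mathcal U$:
$$E\max_U|S_n(U)|+\frac1{2\sqrt n}\sum_iE\|\theta_i-\theta_P\|_P^2\le CnD_n.$$
This proves the second claim. The difference in the first claim equals $S_n(\tilde V-V)/n$. Replacing $\tilde V-V$ by its nearest $U\in\mathcal U$ changes it by at most $B\|\tilde V-V-U\|_1$ in mean. ∎

## 6 Complexity of the g-computation formula

### 6.1 Rules for the complexity

By *hull* we mean the absolutely convex hull, closed in $L^1(\nu)$. *Entropy* means the logarithm of the covering number.

**Lemma 3.**

(i) $\mathfrak c_n$ is monotone, homogeneous, at most $\sup_{\mathcal G}\|G\|_1$, and unchanged by taking hulls. It is subadditive over sums of classes, including series that converge uniformly in $L^1$.

(ii) Multiplying a class on one stratum by all upper orthant indicators in $D$ coordinates increases $\mathfrak c_n$ by a factor of at most $2^D$.

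(iii) Let $\mathcal G_a$ be countably many classes, each totally bounded in $L^1$. Let $H_a\ge1$ satisfy $\sum_ae^{-H_a}\le1$. If $\mathcal R_n(\mathcal G_a)\le\sqrt n$ and $\sup_{\mathcal G_a}\|G\|_2^2\le1/H_a$ for all $a$, then $\mathfrak c_n(\bigcup_a\mathcal G_a)\le Cn^{-1/2}$.

(iv) If $\sup_{\mathcal G}\|G\|_2\le\varrho$ and $\mathcal G$ has $L^2$ entropy $H(\epsilon)$, then $\mathfrak c_n(\mathcal G)\le Cn^{-1/2}\int_0^\varrho\sqrt{1+H(\epsilon)}\,d\epsilon$.

*Proof.* Part (i) follows from the definition, because the hull of a finite class is totally bounded and has the same $\mathcal R_n$.

For (ii), multiply $\mathcal U$ by a fine finite $L^1$ net of orthant indicators. Given the $\xi_i$, order the sum by one coordinate and apply Lévy's maximal inequality, with the maximum over all remaining indices as the norm. Repeat for each coordinate.

For (iii), classes with $H_a>n$ lie within $n^{-1/2}$ of zero, and finitely many others remain. Replace each of these by a fine finite net, clipped at $\pm\sqrt n/H_a$. Clipping costs at most $n^{-1/2}$ in $L^1$. Let $Z_a$ be the largest absolute Rademacher sum over the clipped net. By the contraction inequality, $EZ_a\le2\sqrt n$.

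For functions bounded by $b$ with second moments at most $v$, Talagrand's inequality (Bousquet, 2002) gives $Z\le C(EZ+\sqrt{nvz}+bz)$ except with probability $e^{-z}$. Taking $z=yH_a$ with $y\ge1$,
$$\Pr\Big(\max_aZ_a>Cy\sqrt n\Big)\le\sum_ae^{-yH_a}\le e^{1-y}.$$
Integrating over $y$ proves (iii).

Applied to singletons, (iii) shows that at most $e^H$ functions of $L^2$ norm at most $\epsilon$, with $H\ge1$, have $\mathfrak c_n\le C\epsilon\sqrt{H/n}$. Summing over the differences between successive dyadic nets proves (iv). ∎

### 6.2 Expansion of the g-computation formula

The integrand of (2) is $\lambda^y+\lambda^yV^+-\lambda^yV-\lambda^dV$. Iterating (2) writes $V$ as a uniformly convergent series with $3^{r-1}$ terms of order $r\ge1$. Up to sign, each term integrates a product of $r$ intensities over $t<v_1<\dots<v_r<1$. The $i$th intensity is evaluated at time $v_i$, at a history whose events are $s_1,\dots,s_k$ and some of $v_1,\dots,v_{i-1}$.

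Now substitute (1), and absorb each indicator $1\{v_i\ge z_j\}$ into the factor with argument $v_i-s_0$. On stratum $k$, the term becomes a mixture, of mass at most $\kappa^r$, of an orthant indicator in $(l,s)$ times
$$T(\mathbf f)(t,s)=\int_{t<v_1<\dots<v_r}\ \prod_{e\in E}f_e(v_e-y_e)\,dv,\qquad f_e\in\mathcal F_\gamma. \tag{6}$$
Here $E$ is a set of at most $r(k+r)$ **distinct** pairs $e=(v_e,y_e)$. In each pair, $v_e$ is one of the $v_i$, and $y_e$ is one of $s_0,\dots,s_k$ or an earlier $v_j$. All pairs $(v_i,s_0)$ belong to $E$.

Fix $k$, $r$ and $E$, and set $T=0$ outside the stratum. All factors below vanish outside $[0,1]$, and their norms refer to Lebesgue measure. The symbol $\Gamma$ denotes a quantity of the form $C^{k+r}/\sqrt{k!\,r!}$ and absorbs fixed powers of $|E|$. Define
$$|f|_*=\sup_\chi\int_0^1f\chi,$$
where $\chi$ ranges over $\pm\cos(\pi qu/2)$ and $\pm\sin(\pi qu/2)$ for $q=0,1,\dots$. (In these frequencies $\pi$ is the usual constant.) Note that $|f|_*\le\|f\|_1\le\|f\|_2$.

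The first bound below is a version of the counting lemma for graphs (Lovász and Szegedy, 2006).

**Lemma 4.** Suppose two distinct pairs $e,e'$ carry factors $\delta,\delta'$, and all other factors are bounded by one. Then
$$\|T\|_2\le\Gamma\,|\delta|_*\|\delta'\|_2. \tag{7}$$
With all factors except $\delta$ fixed, the class $\{T:\|\delta\|_2\le1\}$ is totally bounded and satisfies
$$\mathcal R_n\le\Gamma\sqrt n\,\|\delta'\|_2. \tag{8}$$
If only $\delta$ is singled out, both bounds hold with $\|\delta'\|_2$ replaced by one.

*Proof.* For (7), integrate $T$ against a function $g(t,s)$ supported on the stratum, with unit Lebesgue $L^2$ norm. Translate all times by a common amount and average this amount over $[0,1]$. This makes $s_0$ an integration variable, and all variables lie in $[0,2]$.

Fix all variables except $v_e$ and $y_e$. No other factor involves both of them, and $g$ does not involve $v_e$. The only order constraint that can involve both is $y_e<v_e$, and it is implied by the support of $\delta$. The integrand is therefore of the form $F(v_e)\delta(v_e-y_e)G(y_e)$, with $|FG|\le|g|\,|\delta'(v_{e'}-y_{e'})|$. Parseval's identity on $\mathbb R/4\mathbb Z$ bounds its integral by $2|\delta|_*\|F\|_2\|G\|_2$.

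The remaining $k+r$ variables contribute only when they are ordered, which happens on a set of volume $2^{k+r}/(k+r)!$. Apply Cauchy–Schwarz on this set. Integrating $v_{e'}$ first shows that the integral of $g^2\delta'^2$ over all variables is at most $2^r\|\delta'\|_2^2$. Since $\nu$ has density at most $\kappa^k$, (7) follows by duality. On the stratum $t=0$, the same argument applies with $t$ identified with $s_0$.

For (8), Cauchy–Schwarz in (6) gives $|T(x)|\le\|\delta\|_2\|\delta'\|_2/(r-1)!$. Hence $T(x)=\langle\delta,K_x\rangle$ with $\|K_x\|_2\le\|\delta'\|_2/(r-1)!$. The map $\delta\mapsto T$ is Hilbert–Schmidt, hence compact, and $\mathcal R_n\le(nE\|K_\xi\|_2^2)^{1/2}$. The bound on the mass of the stratum completes the proof. ∎

We use the following identity twice. Write $\mathbf f[e:\delta]$ for the tuple $\mathbf f$ with entry $e$ replaced by $\delta$. Let $\mathbf f^0,\mathbf f^1,\dots$ be tuples of functions bounded by one that converge to $\mathbf f$ in $|\cdot|_*$. Suppose step $i$ changes only entry $e_i$, by an amount $\delta_i'$. Then
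$$T(\mathbf f)=T(\mathbf f^0)+\sum_eT(\mathbf f^0[e:f_e-f_e^0])+\sum_{i\ge1}\sum_{e\ne e_i}T(\mathbf f^i[e:f_e-f^i_e;\ e_i:\delta_i']). \tag{9}$$
To see this, consider $T(\mathbf f^i)+\sum_eT(\mathbf f^i[e:f_e-f^i_e])$, which tends to $T(\mathbf f)$ by (7). At step $i$, the change in its first term cancels the change in the summand $e=e_i$. By multilinearity, the remaining changes are the terms displayed in (9).

### 6.3 The logarithmic cost of variation

For an integer $M\ge2$, let $\mathcal B_M$ be the class of factors bounded by one with total variation at most $M$. Its $L^2$ entropy is at most $CM/\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). The next lemma adapts the weak regularity arguments of Frieze and Kannan (1999) and Trevisan et al. (2009).

**Lemma 5.** There is a countable set of factors bounded by one, with code lengths $H\ge1$ satisfying $\sum e^{-H}\le1$, with the following property. Each $f\in\mathcal B_M$ has approximations $f^{(0)}=0,f^{(1)},\dots$ in this set such that, with $d_j=\|f^{(j)}-f^{(j-1)}\|_2$,
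$$|f-f^{(j)}|_*\le C2^{-j},\qquad\sum_jd_j^2\le C,$$
$$\sum_jd_j\le C\sqrt{\log M},\qquad\sum_j4^{-j}H(f^{(j)})\le C\log M.$$

*Proof.* A bar denotes averaging over $M^2$ equal cells of $[0,1]$, so $|f-\bar f|_*\le1/M$. Let $[g]$ denote $g$ clipped to $[-1,1]$, and put $J=\lceil\log_2M\rceil$.

Start with $g=0$. In stage $j=1,\dots,J$, as long as some $\chi$ satisfies $\langle\bar f-[g],\bar\chi\rangle>2^{-j}$, add $2^{-j}\bar\chi$ to $g$. Let $n_j$ be the number of steps in stage $j$, let $g_j$ be the result, and put $f^{(j)}=[g_j]$.

Let $\zeta(y)=\int_0^y[u]\,du$. The quantity $\int_0^1\{\zeta(g)-\bar fg\}$ starts at zero and is at least $-1/2$. Since $\zeta'$ is 1-Lipschitz, each step of stage $j$ decreases it by at least $4^{-j}/2$. Thus every stage ends, and
$$\sum_jn_j4^{-j}\le1.$$
The residual is constant on cells, so $|\bar f-f^{(j)}|_*\le2^{-j}$. Because clipping is monotone and 1-Lipschitz,
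$$d_j^2\le\langle f^{(j)}-f^{(j-1)},g_j-g_{j-1}\rangle\le3n_j4^{-j}.$$
Hence $\sum_{j\le J}d_j^2\le3$ and $\sum_{j\le J}d_j\le\sqrt{3J}$.

The residual has variation at most $CM^2$, so every $\chi$ used has $q\le CM^3$. Listing the steps and the ends of stages therefore codes $f^{(j)}$ with length $C(1+j+\sum_{i\le j}n_i)\log M$. This gives the last bound for $j\le J$.

For $j>J$, take $f^{(j)}$ from a $2^{-j}$-net of $\mathcal B_M$ in $L^2$, with code length $CM2^j$. These indices contribute at most $C$ to each sum. ∎

**Lemma 6.** The class of functions $T(\mathbf f)$ with all $f_e\in\mathcal B_M$ has
$$\mathfrak c_n\le\Gamma\min\big\{1,\sqrt{(\log M)/n}\big\}.$$

*Proof.* The bound $\Gamma$ follows from (7), and the case $|E|=1$ follows from (8). Otherwise apply (9) with $\mathbf f^0=0$, so that its first two terms vanish. In stage $j$, update the entries one at a time from $f_e^{(j-1)}$ to $f_e^{(j)}$.

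A term of stage $j$ has one residual factor $\delta$, with $\|\delta\|_2\le2$ and $|\delta|_*\le C2^{-j}$. All its other factors, including $\delta'$, are determined by a label listing $j$, $e$, $e_i$ and the approximations of stages $j-1$ and $j$. Give this label the code length
$$H_j=j+2\log|E|+\sum_e\{H(f_e^{(j-1)})+H(f_e^{(j)})\}.$$
Over all possible labels, these lengths satisfy the summability condition of Lemma 3(iii).

For a fixed label with $\delta'\neq0$, let $\delta$ range over all functions satisfying the two bounds above. Divide the resulting class by
$$W=\Gamma\|\delta'\|_2\big(1+2^{-j}\sqrt{H_j}\big).$$
By (7) and (8), the normalized classes satisfy Lemma 3(iii). Their union therefore has $\mathfrak c_n\le Cn^{-1/2}$.

For any given $\mathbf f$, Lemma 5 gives $\sum_j4^{-j}H_j\le C|E|\log M$. By Cauchy–Schwarz, the weights $W$ of all terms in (9) sum to at most
$$\Gamma\sum_e\Big\{\sum_jd_j(f_e)+\Big(\sum_jd_j(f_e)^2\Big)^{1/2}\Big(\sum_j4^{-j}H_j\Big)^{1/2}\Big\}\le\Gamma\sqrt{\log M}.$$
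So $T(\mathbf f)$ lies in $\Gamma\sqrt{\log M}$ times the hull of the union, and Lemma 3(i) applies. ∎

### 6.4 Resonant and non-resonant terms

**Proposition 7.** For $\gamma>0$ we have $\mathfrak c_n(\mathcal V)\le Cr_n$, with an additional factor $\log n$ when $\gamma=1/4$. If $\gamma>1/4$ and $\eta_n\to0$, then
$$\mathcal D_n=\{V-V':V,V'\in\mathcal V,\ \|V-V'\|_2\le\eta_n\}$$
satisfies $\mathfrak c_n(\mathcal D_n)=o(n^{-1/2})$.

*Proof.* Put $M_m=2^{4^m}$ for $m\ge0$, so that $M_{m+1}=M_m^4$. For $f=b1_{[a,1]}\in\mathcal F_\gamma$, obtain $f^{[m]}$ by averaging $b$ over $M_m$ equal cells. Then $f^{[m]}\in\mathcal B_{4M_m}$, and
$$\|f-f^{[m]}\|_\infty\le C4^{-m\gamma},\qquad\sup_u\Big|\int_0^u(f-f^{[m]})\Big|\le4/M_m.$$
Fix $m_0\ge0$. Apply (9) starting from the entries $f_e^{[m_0]}$, and update them to $f_e^{[m]}$ in stage $m>m_0$. Assign the single sum in (9) to stage $m_0$. In each term of stage $m$, split the residual factor as
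$$f_e-f_e^i=(f_e^{[m+1]}-f_e^i)+(f_e-f_e^{[m+1]}).$$
We call the two resulting terms *resonant* and *non-resonant*.

*Resonant terms.* For $m>m_0$, two factors have supremum norm at most $C4^{-m\gamma}$. After rescaling these two, all factors lie in $\mathcal B_{4M_{m+1}}$. By Lemma 6, these terms have
$$\mathfrak c_n\le\Gamma\,2^{-4m\gamma}\min(1,2^m/\sqrt n).$$

*Non-resonant terms.* Write $M=M_m$, and let $\Delta$ be the primitive of the factor $f_e-f_e^{[m+1]}$. As a function of $v_e$, the rest of the integrand has variation at most $C|E|M$. Integration by parts in $v_e$ gives
$$\|T\|_2\le\Gamma M\|\Delta\|_\infty\le\Gamma M^{-3}.$$
The first inequality also applies to differences of such factors. The primitives are 2-Lipschitz, so they have a uniform $(\epsilon/M)$-net of log-cardinality $CM/\epsilon$. Cover each other factor within $\epsilon$ in $L^2$ and use (7). The entropy of these terms at radius $\Gamma\epsilon$ is then at most $C|E|M/\epsilon$. Lemma 3(iv) gives $\mathfrak c_n\le\Gamma/(M\sqrt n)$.

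*Summation.* We have written $T(\mathbf f)$ as a leading part plus a remainder. The leading part consists of $T(\mathbf f^{[m_0]})$ and the resonant terms of stage $m_0$. The class of remainders satisfies
$$\mathfrak c_n\le\Gamma\sum_{m\ge m_0}\Big\{2^{-4m\gamma}\min\Big(1,\frac{2^m}{\sqrt n}\Big)+\frac1{M_m\sqrt n}\Big\}. \tag{10}$$
Take $m_0=0$. The leading part has $\mathfrak c_n\le\Gamma/\sqrt n$ by Lemma 6. Splitting the sum in (10) at $2^m=\sqrt n$ shows that it has the claimed order. Now restore the orthant indicators, take hulls, and sum over terms and strata. The first assertion follows from Lemma 3, because
$$\sum_{k,r}2^{p+k}(3\kappa)^r\,\Gamma<\infty.$$

*Localization.* Let $\gamma>1/4$ and $\epsilon>0$. For large $m_0$, the same bounds write each $V\in\mathcal V$ as $V^\circ$ plus a remainder, where the class of remainders has $\sqrt n\,\mathfrak c_n\le\epsilon$ for all $n$. Here $V^\circ$ collects the leading parts with $k,r\le m_0$.

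These leading parts and their orthant indicators are indexed by finitely many step heights and cut points, so they have polynomial $L^2$ covering numbers. The hull of such a class has entropy $O(u^{-a})$ at radius $u$ for some $a<2$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). By Lemma 3(iv), we can partition $\mathcal V$ into finitely many cells, according to small balls for $V^\circ$, so that the class of all within-cell differences has $\sqrt n\,\mathfrak c_n\le3\epsilon$.

For each ordered pair of cells containing an $\eta_n$-close pair of functions, select one such pair $(V_1,V_2)$. Every element of $\mathcal D_n$ is a sum of two within-cell differences and one selected difference $V_1-V_2$. The selected differences are bounded in number and have norm at most $\eta_n$. Hence $\limsup_n\sqrt n\,\mathfrak c_n(\mathcal D_n)\le6\epsilon$. ∎

### 6.5 Proof of the upper bounds in Theorem 1

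For (a), the case $\gamma=0$ is trivial, since $0\le\Psi\le\kappa$. For $\gamma>0$, apply Proposition 2 with $\tilde\theta=1$, $\tilde V=0$ and $\mathcal G=-\mathcal V$. By (3), the variables $Y(\theta_i,V)(O_i)-\Psi(P)$ are martingale differences with bounded variance. The risk is therefore at most $C\{n^{-1/2}+\mathfrak c_n(\mathcal V)\}$, and Proposition 7 gives the bound.

For (b), reserve $\lceil\sqrt n\rceil$ subjects for initial estimation. The contrast
$$A\theta(X_0)^2-2\theta(X_0)+A\int_0^1\{\theta(X_t)^2R_t\,dt-2\theta(X_t)\,dN^c_t\}$$
has bounded variance and mean $\|\theta-\theta_P\|_P^2$ plus a constant. Let $\tilde\theta$ minimize its empirical mean over the first $\lceil\log n\rceil$ members of an $L^2(\nu)$-dense sequence in $\Theta$. Chebyshev's inequality and a union bound give $\|\tilde\theta-\theta_P\|_P\to0$ in probability.

Estimate $(\lambda^y,\lambda^d)$ in the same way, using the analogous integral contrasts and a dense sequence of pairs permitted by the model. The permitted class is totally bounded in $L^2(\nu)$. Indeed, the functions (1) are totally bounded on each stratum, hulls preserve this property, and the masses of the strata are summable. The additional conditions in (b) give $\nu_P\ge c_k\nu$ on stratum $k$, with $c_k>0$ independent of $P$. The two intensities are therefore estimated consistently in $L^2(\nu)$, uniformly over these $P$.

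Let $\tilde V\in\mathcal V$ solve (2) for the fitted intensities. On each stratum, each term of the series for $V$ is $L^1$-Lipschitz in the intensities, and the series converges uniformly. So there is a deterministic sequence $\eta_n\to0$, independent of $P$, such that $\|\tilde V-V\|_2\le\eta_n$ with probability tending to one.

Run the procedure on the remaining subjects with $\mathcal G=\mathcal D_n$, and condition on the reserved sample. Propositions 2 and 7 give $D_n=o_P(n^{-1/2})$. By (3) and the martingale isometry,
$$E\{Y(\theta,V)-Y(\theta_P,V)\}^2\le C\|\theta-\theta_P\|_P^2.$$
The second bound of Proposition 2 then shows that the martingale differences $\{Y(\theta_i,V)-Y(\theta_P,V)\}(O_i)$ have average $o_P(n^{-1/2})$. Together with the first bound, this proves the expansion. The reserved subjects contribute $o_P(n^{-1/2})$ to the average of $\phi^*(P)$.

Finally, $Y(\tilde\theta,\tilde V)$ has bounded fourth moment and converges to $Y(\theta_P,V)$ in $L^2(P)$, in probability. Its sample variance over the remaining subjects is therefore consistent. ∎

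## 7 The lower bound

Homogeneous Poisson processes with rates $1$ and $1+n^{-1/2}$ give the lower bound $cn^{-1/2}$. It remains to prove the bound $cn^{-2\gamma}$ for $0\le\gamma<1/4$. Like Robins and Ritov (1997), we hide a confounder in a continuous variable. Here it must act through a product of time scales, and we take it to be the phase of the first event time.

**Construction.** Let $K_0=e^{C_1n}$ with $C_1$ large. Put $a=c_1(\log K_0)^{-\gamma}$ with $c_1$ small, and $\eta=a^2/2$. For $K\in[K_0,2K_0]$, define $P_K$ as follows. We take $\mu=\pi=1$, no covariate effects and no death. Before the first event and after the second, $\lambda^y=1$ and $\lambda^c=0$. Between these events, with first event time $s$ and gap time $u=t-s$,
$$\lambda^y=(1+a\cos Kt)\big(1+a\,1\{u\ge\tfrac13\}\cos Ku\big),\qquad\lambda^c=(1+\cos Ks)\,1\{u<\tfrac13\}.$$
The function $a\cos(K\,\cdot)$ has modulus of continuity at most $a\min(2,Kh)$, so it is an admissible $b$. Thus $\lambda^y$ is a sum of four functions (1), and $P_K\in\mathcal M_\gamma$. Writing $u'=(u-\frac13)_+$, direct integration exhibits the resonance:
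$$\int_s^{s+u}\lambda^y\,dt=u+\eta u'\cos Ks+O(1/K). \tag{11}$$

Define $\bar P$ in the same way outside this spell. Within it, give each subject an unobserved phase $\vartheta$, uniform on $[0,2\pi)$. Let the event hazard be $1+\eta1\{u\ge\frac13\}\cos\vartheta$ and the censoring hazard be $(1+\cos\vartheta)1\{u<\frac13\}$.

The observable hazards under $\bar P$ average $\vartheta$ over the subjects still at risk, and so depend only on $u$. The observable event hazard equals one for $u<1/3$. Afterwards it is monotone and within $\eta$ of one. Hence $\bar P\in\mathcal M_\gamma$, and $\Psi(\bar P)$ is computed from these observable hazards.

**Separation.** Let $F(u\mid s)$ be the distribution function of the second gap under the g-computation law. For each of the laws above,
$$\Psi=\int_0^1e^{-s}\Big\{1+F(1-s\mid s)+\int_0^{1-s}F(u\mid s)\,du\Big\}ds,$$
which equals one when $F=1-e^{-u}$. Under $P_K$, (11) gives
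$$1-F=e^{-u}\{1-\eta u'\cos Ks+O(\eta^2+1/K)\}.$$
The cosine term integrates to $O(1/K)$, so $\Psi(P_K)=1+O(\eta^2+1/K)$. Under $\bar P$,
$$1-F=e^{-u}\{1+c_2\eta u'+O(\eta^2)\},\qquad c_2=-\frac{E[e^{-\cos\vartheta/3}\cos\vartheta]}{E[e^{-\cos\vartheta/3}]}>0.$$
For small $c_1$ and large $n$, it follows that, uniformly in $K$,
$$\Psi(P_K)-\Psi(\bar P)\ge c\eta. \tag{12}$$

**Indistinguishability.** The only informative data are the start $s$ and end $t$ of the spell, and whether it ends by an event, by censoring or at time one. Their densities are bounded with respect to a fixed finite measure. This measure is Lebesgue measure for each type of ending, plus an atom for subjects with no event.

By (11), the density under $P_K$ is $p_K=g(\cdot\,;Ks,Kt)+O(1/K)$. Off the atom, $g(\cdot\,;\vartheta,\varphi)$ equals
$$\exp\{-t-\eta u'\cos\vartheta-(1+\cos\vartheta)\min(u,\tfrac13)\}$$
multiplied by

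- $(1+a\cos\varphi)\{1+a1\{u\ge\frac13\}\cos(\varphi-\vartheta)\}$ for an event,
- $(1+\cos\vartheta)1\{u<\frac13\}$ for censoring,
- $1$ for reaching time one.

The average of $g$ over both phases is exactly the density $\bar p$ under $\bar P$.

Expand $g=\sum_{j\in\mathbb Z^2}g_j\,e^{\mathrm i(j_1\vartheta+j_2\varphi)}$, so that $g_0=\bar p$. The type of ending and the sign of $u-\frac13$ divide the sample space into finitely many convex pieces. On each piece, $\sum_j\|g_j\|_{C^1}\le C$, and only $j_2=0$ occurs when $t=1$. Integration by parts bounds the $(j,j')$ term of $\langle p_K,p_{K'}\rangle$ by
$$C\|g_j\|_{C^1}\|g_{j'}\|_{C^1}\big/\big(1+|Kj+K'j'|\big).$$
Let $K,K'$ be independent and uniform on $[K_0,2K_0]$. For $(j,j')\ne0$, the reciprocal of the denominator has mean at most $C(\log K_0)/K_0$. Therefore
$$E\big|\langle p_K,p_{K'}\rangle-\|\bar p\|_2^2\big|+E\big|\langle p_K,\bar p\rangle-\|\bar p\|_2^2\big|\le C(\log K_0)/K_0.$$
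All these inner products are bounded. By Cauchy–Schwarz,
$$\begin{aligned}\|Ep_K^{\otimes n}-\bar p^{\otimes n}\|_1^2&\le C^nE\big\{\langle p_K,p_{K'}\rangle^n-2\langle p_K,\bar p\rangle^n+\|\bar p\|_2^{2n}\big\}\\&\le nC^n(\log K_0)/K_0.\end{aligned}$$
The constant $C$ does not depend on $C_1$, so the right side tends to zero for large $C_1$. No test can then distinguish $\bar P^n$ from the mixture of the $P_K^n$. By (12) and Le Cam's method, every estimator has maximal risk at least $c\eta$, which is of order $n^{-2\gamma}$. This completes the proof of Theorem 1. ∎

## 8 Discussion

For the expected number of recurrent events, bounded variation along the time scales is far more than efficient inference needs. Within mixtures of products, logarithmic continuity of order above $1/4$ suffices, and order below $1/4$ does not. The lower bound uses a single product of two time scales, while the upper bound allows one time scale for every past event. Baseline covariates and the calendar times of past events do not move during follow-up, and our model still requires bounded variation in them.

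The result describes what is statistically possible. The estimator optimizes over very large finite classes and is not a substitution estimator. It needs $\kappa$, $\nu_L$ and $\gamma$, although for part (b) any lower bound on $\gamma$ above $1/4$ will do, because the models are nested. The lower bound uses a rapidly oscillating censoring intensity, and the threshold may be smaller if censoring is also assumed regular. We have not determined whether the logarithmic factor at $\gamma=1/4$ is necessary.
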